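\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The quadratic cost of chaos in temperature\\ in mixed even $p$-spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two copies of an Ising mixed even $p$-spin model with the same disorder, at inverse temperatures $\beta$ and $\beta'$. We prove that keeping their overlap at distance at least $\eps$ from the smallest point of the support of the Parisi measure costs at least $c(\beta'-\beta)^2$ in free energy. This holds for $\beta'$ close to $\beta$ when there is an external field, and for $\beta'$ in any interval $[\beta,B]$ when there is none. The quadratic order is exact if the Parisi measure has mass at distance more than $\eps$ from that point. Without external field, we deduce that chaos persists when $\beta'-\beta\gg N^{-1/12}$. For the Sherrington-Kirkpatrick model without field and $\beta$ in a dense open subset of $(1,\infty)$, it persists when $|\beta'-\beta|\gg(\log N/N)^{1/3}$.
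\end{abstract}

\section{Introduction and main results.}

Chaos in temperature, proposed in \cite{FH86} and \cite{BM87}, is the prediction that a small change of temperature moves the Gibbs measure of a spin glass to a different part of the configuration space. Chen and Panchenko \cite{CP13} approached it through the Ghirlanda-Guerra identities for coupled systems. They proved that the cross overlap concentrates around its Gibbs average, and bounded it in terms of the two Parisi measures (see also \cite{Chen14}). Their conditions exclude proportional coefficients, which is the case of an ordinary change of temperature. Panchenko \cite{Pan16} settled that case for generic even models. Recently, Aronow and Lopatto \cite{AL1} proved it for the Sherrington-Kirkpatrick (SK) model without external field, and for even models without field under a condition on the Parisi measures near zero.

These results concern two fixed temperatures. They do not say how strong the effect is when the temperatures are close, or whether it survives when their difference goes to zero with the size of the system. Replica computations near the critical point \cite{RC03}, \cite{PR10} predict a free energy cost that is quadratic in the difference. In this paper we prove the quadratic law for mixed even models at all temperatures, with a bound that holds in finite volume.

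Let $\xi(s)=\sum_{p\in2\mathbb N}\gamma_p^2s^p\not\equiv0$, with $\sum_p2^p\gamma_p^2<\infty$. Let $H_N$ be the centered Gaussian process on $\{-1,+1\}^N$ with
\[
\e H_N(\sigma)H_N(\rho)=N\xi(R(\sigma,\rho)),\qquad R(\sigma,\rho)=\frac1N\sum_{i\le N}\sigma_i\rho_i .
\]
The SK model is $\xi(s)=s^2/2$. For $h\in\Reals$ and $b>0$, define
\[
G_b(\sigma)=\frac1{Z_b}\exp b\Bigl(H_N(\sigma)+h\sum_{i\le N}\sigma_i\Bigr).
\]
By \cite{Guerra03} and \cite{Tal06}, $N^{-1}\e\log Z_b$ converges to the Parisi value $\PP(b)$, and
\[
\Delta_N(b)=\PP(b)-N^{-1}\e\log Z_b\ge0 .
\]
We denote the Parisi measure by $\mu_b$; it is unique by \cite{AC2}. Fix $\beta>0$ and $\eps>0$, and let $q_0=\min\supp\mu_\beta$. If $h=0$ then $q_0=0$, by \cite{AC1}. The second inverse temperature $\beta'$ ranges over the following interval $J$.
\begin{itemize}
\item If $h\ne0$, then $J=[\beta-\delta_0,\beta+\delta_0]$, where $\delta_0>0$ is small enough, depending on $\xi,h,\beta,\eps$.
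\item If $h=0$, then $J=[\beta,B]$ for any $B>\beta$. If moreover $0$ is not isolated in $\supp\mu_\beta$, then $J$ can be any compact interval in $(0,\infty)$ containing $\beta$.
\end{itemize}
The last condition holds in the SK model for every $\beta>1$, since $\supp\mu_\beta$ is then a nontrivial interval \cite{Lop}. We write $\delta=|\beta'-\beta|$, $R=R(\sigma,\rho)$, and $\la\cdot\ra$ for the average over $(\sigma,\rho)$ with respect to $G_\beta\times G_{\beta'}$. Constants never depend on $N$ or on $\beta'\in J$.

\smallskip\noindent
\textbf{The free energy cost.} Our first result gives the order of the cost.

\begin{theorem}\label{Th1}
There is $c>0$ such that, for all $\beta'\in J$,
\begin{equation}\label{upper}
\limsup_{N\to\infty}\frac1N\e\log\bigl\la I(|R-q_0|\ge\eps)\bigr\ra\le-c\delta^2 .
\end{equation}
If $\mu_\beta((q_0+\eps,1])>0$, there is $K<\infty$ such that, for all $\beta'\in J$,
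\begin{equation}\label{lower}
\liminf_{N\to\infty}\frac1N\e\log\bigl\la I(|R-q_0|\ge\eps)\bigr\ra\ge-K\delta^2 .
\end{equation}
\end{theorem}

\noindent
No genericity or structural assumption on $\mu_\beta$ is needed for (\ref{upper}) when $\beta'>\beta$. For $h=0$, it implies in particular that $R\to0$ at any two distinct positive temperatures.

\smallskip\noindent
\textbf{Vanishing temperature differences.} Let $\kappa=2$ if $h=0$ and $\kappa=1$ if $h\neq0$.

\begin{theorem}\label{Th2}
There is $K<\infty$ such that, for all $N\ge2$ and $\beta'\in J\setminus\{\beta\}$,
\[
\e\bigl\la I(|R-q_0|\ge\eps)\bigr\ra\le\frac K{\delta^2}\Bigl(\Delta_N(\beta)+\Delta_N(\beta')+\Bigl(\frac{\log N}N\Bigr)^{\kappa/(\kappa+1)}\Bigr).
\]
\end{theorem}

\noindent
Any rate of convergence in the Parisi formula that is locally uniform in the temperature therefore gives a scale above which chaos occurs.

\begin{theorem}\label{Th3}
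Let $h=0$ and $\beta'=\beta_N\to\beta$. Then $\e\la R^2\ra\to0$ in each of the following cases.
\begin{enumerate}
\item[(i)] $N^{1/12}(\beta_N-\beta)\to+\infty$. If $0$ is not isolated in $\supp\mu_\beta$, it suffices that $N^{1/12}|\beta_N-\beta|\to\infty$.
\item[(ii)] The model is SK, $\beta$ belongs to a certain dense open subset of $(1,\infty)$, and $(N/\log N)^{1/3}|\beta_N-\beta|\to\infty$.
\end{enumerate}
\end{theorem}

\noindent
Part (ii) uses the bound on $\Delta_N$ from \cite{AL2}, and holds wherever the constant in that bound is locally bounded. Theorem \ref{Th1} suggests that the true threshold is $N^{-1/2}$. We do not prove this, and we do not treat odd interactions.

The proof starts from the Guerra-Talagrand bound for the coupled system. At two different temperatures it is not evident that any choice of parameters makes this bound as good as the trivial one, $\PP(\beta)+\PP(\beta')$; see \cite[Section 15.7]{Tal11}. We find such a choice by convex duality, together with an explicit nonnegative gain. We then show that the gain cannot be $o(\delta^2)$. These two steps are the new part of the argument. We use the control representation of \cite{AC2} and \cite{Chen17} in a martingale form close to that of \cite{Mou2}. The idea of telling two temperatures apart by the Parisi magnetizations at large values of the cavity field goes back to \cite{Pan16}; here it is needed at first order in $\delta$.

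\section{Parisi martingales at two temperatures.}

Fix a compact interval $J'\subset(0,\infty)$ containing $J$ and $[\beta/2,3\beta/2]$, and let $T=(\max J')^2\xi'(1)$. In this section and the next, $c,K>0$ depend only on $\xi,h,J'$. We absorb $b\in J'$ into the time variable. Set $L=b^2\xi'(1)$ and, for $t\in[0,T]$,
\[
\alpha(t)=\mu_b(\{s:b^2\xi'(s)\le t\}),\qquad \chi(t)=-\int_t^T\alpha,\qquad \theta(t)=\max_{|s|\le1}\bigl(st-b^2\xi(s)\bigr).
\]
Thus $\theta'(b^2\xi'(s))=s$ for $s\in[0,1]$, and $\alpha=\theta'=1$ on $[L,T]$. Let $\Phi$ solve
\[
\Phi_t+\tfrac12(\Phi_{xx}+\alpha\Phi_x^2)=0,\qquad\Phi(T,x)=\log2\cosh x .
\]
The Parisi formula reads $\PP(b)=\Phi(0,bh)-\frac12\int_0^T\alpha\theta'$. By \cite{AC1}, \cite{AC2}, $\Phi$ is even and smooth in $x$, $|\Phi_x|\le1$, $0<\Phi_{xx}\le1$, and its $x$-derivatives depend continuously on $\alpha\in L^1$. For a Brownian motion $W$, let
\[
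X(t)=bh+W(t)+\int_0^t\alpha M,\qquad M(t)=\Phi_x(t,X(t)),\qquad a(t)=\Phi_{xx}(t,X(t)),
\]
and $\Gamma(t)=\e M(t)^2$. It\^o's formula gives $dM=a\,dW$ and $da=-\alpha a^2dt+\Phi_{xxx}dW$.

The optimality condition for $\mu_b$ (see \cite{Chen17}, \cite{JT17}) states that every point of $\supp d\alpha$ minimizes
\[
\OO(t)=\int_0^t(\theta'-\Gamma).
\]
In particular, $\Gamma=\theta'$ on this support. For the distribution function $\tilde\alpha$ of any probability measure on $[0,T]$, integration by parts gives
\begin{equation}\label{opt}
\int_0^T(\tilde\alpha-\alpha)(\Gamma-\theta')\ge0,
\end{equation}
with equality if $d\tilde\alpha$ is carried by $\supp d\alpha$. If $h=0$, then $0\in\supp d\alpha$ and $\OO\ge0$. If $h\ne0$, then $\Gamma(0)\ge c$, so $\alpha$ vanishes on an interval $[0,c]$.

The functions $\Phi_{xx},\Phi_{xxx},\Phi_{xxxx}$ solve linear equations
\[
f_t+\tfrac12f_{xx}+\alpha\Phi_xf_x+k\alpha\Phi_{xx}f+g=0
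\]
with $k=1,3,4$ and $g=0,0,3\alpha\Phi_{xxx}^2$, respectively. The drift and the potential are bounded, so the Feynman-Kac formula yields
\begin{equation}\label{tails}
ce^{-2|x|}\le\Phi_{xx}\le Ke^{-2|x|},\qquad|\Phi_{xxx}|+|\Phi_{xxxx}|\le K\Phi_{xx}.
\end{equation}
Hence $\Gamma'=\e a^2\ge c$ and $\Gamma(T)\le1-c$. Let $x(t,\cdot)$ be the inverse of $\Phi_x(t,\cdot)$ and, for $|m|<1$, put
\[
A(t,m)=\Phi_{xx}(t,x(t,m)),\qquad y(t,m)=x(t,m)-\chi(t)m .
\]
By (\ref{tails}), $A$ is $K$-Lipschitz in $(t,m)$ and comparable to $1-m^2$. Direct computation gives
\begin{equation}\label{yeq}
y_t=\tfrac12A_m,\qquad y_m=\frac1A-\chi,\qquad y(t,M(t))=y(0,M(0))+W(t)-\int_0^t\chi\,dM .
\end{equation}

Let $S(m)$ be the entropy of a spin with mean $m$. For a martingale $m$ with values in $[-1,1]$, in a filtration in which $W$ is a Brownian motion, define
\[
\LL(m)=\e\bigl[m(T)(bh+W(T))+S(m(T))\bigr]+\frac12\int_0^T\alpha\,(\e m^2-\theta')\,dt .
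\]

\begin{lemma}\label{Lmart}
We have $\LL(M)=\PP(b)$ and $\LL(m)\le\PP(b)-c\,\e(m(T)-M(T))^2$.
\end{lemma}

\noindent\textbf{Proof.} Let $\tilde X(t)=bh+W(t)+\int_0^t\alpha m$ and $\tilde M=\Phi_x(t,\tilde X)$. By It\^o's formula,
\[
\e\Phi(T,\tilde X(T))-\frac12\int\alpha\,\e m^2=\Phi(0,bh)-\frac12\int\alpha\,\e(m-\tilde M)^2 .
\]
Pinsker's inequality gives $\log2\cosh x\ge mx+S(m)+\frac12(m-\tanh x)^2$, with equality at $m=\tanh x$. Since $\e[m(T)\int\alpha m]=\int\alpha\,\e m^2$, we obtain
\[
\LL(m)\le\PP(b)-\frac12\int\alpha\,\e(m-\tilde M)^2-\frac12\e(m(T)-\tilde M(T))^2,
\]
with equality for $m=M$. Finally, $|\tilde X(T)-X(T)|\le K\int\alpha|m-\tilde M|$ by Gronwall's inequality. \qed

\smallskip\noindent
The same proof works with $T$ replaced by $L$, and after a deterministic Lipschitz nondecreasing change of time. From now on, $\beta_1<\beta_2$ are two points of $J'$, $\delta=\beta_2-\beta_1$, and a subscript $j\in\{1,2\}$ refers to $b=\beta_j$.

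\begin{lemma}\label{Lstab}
We have
\begin{gather}
|M_1(0)-M_2(0)|+\sup_{[0,L_1]}|\Gamma_1-\Gamma_2|\le K\delta,\qquad\int_0^{L_1}\e(A_1-A_2)^2(t,M_1(t))\,dt\le K\delta^2,\label{stab1}\\
\|\chi_1-\chi_2\|_{L^2[0,T]}+\sup_{t,m}|y_1-y_2|\le K\delta.\label{stab2}
\end{gather}
Moreover, $\PP(\beta+s)+\PP(\beta-s)-2\PP(\beta)\le Ks^2$ for $|s|\le\beta/2$.
\end{lemma}

\noindent\textbf{Proof.} Use the time $r=t/\beta_j^2\in[0,\xi'(1)]$, and let $W_j(\beta_j^2r)=\beta_jB(r)$ for one Brownian motion $B$. A hat marks a function of $r$, and $\hat q=(\xi')^{-1}$. With terminal values inside the expectation,
\begin{equation}\label{Lr}
\LL_j(m)=\e\bigl[\beta_jm(h+B)+S(m)\bigr]+\frac{\beta_j^2}2\int\hat\alpha_j(\e m^2-\hat q)\,dr .
\end{equation}
Apply Lemma \ref{Lmart} to $\LL_1(\hat M_2)$ and $\LL_2(\hat M_1)$ and add the results:
\[
2c\|\hat M_1-\hat M_2\|_2^2\le-\delta\,\e(\hat M_1-\hat M_2)(h+B)+\frac12\int(\beta_1^2\hat\alpha_1-\beta_2^2\hat\alpha_2)(\hat\Gamma_1-\hat\Gamma_2)\,dr .
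\]
Two applications of (\ref{opt}) give $\int(\hat\alpha_1-\hat\alpha_2)(\hat\Gamma_1-\hat\Gamma_2)\le0$. The right side is therefore at most $K\delta\|\hat M_1-\hat M_2\|_2$, and so $\|\hat M_1-\hat M_2\|_2\le K\delta$. By the It\^o isometry, $\int\e(\hat a_1-\hat a_2)^2dr\le K\delta^2$. As $A_j$ and $\Gamma_j$ are Lipschitz, (\ref{stab1}) follows.

Let $f_j=\e a_j$ and $g_j=\e a_j^2\ge c$. These functions are Lipschitz, and $f_1-f_2$ and $g_1-g_2$ are $O(\delta)$ in $L^2[0,L_1]$. Also $(f_1-f_2)(L_1)=O(\delta)$, because $f_j(L_j)=1-\Gamma_j(L_j)$. Since $\alpha_j=-f_j'/g_j$,
\[
(\chi_1-\chi_2)'=-\frac{(f_1-f_2)'}{g_1}-f_2'\Bigl(\frac1{g_1}-\frac1{g_2}\Bigr).
\]
Integrate over $[t,L_1]$, by parts in the first term. Together with $|\chi_1-\chi_2|\le L_2-L_1$ on $[L_1,T]$, this gives the first bound in (\ref{stab2}). By (\ref{yeq}), $v=y_1-y_2$ is bounded, vanishes at $t=T$, and solves
\[
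v_t+\tfrac12(A_1A_2v_m)_m=-\tfrac12(A_1A_2)_m(\chi_1-\chi_2).
\]
The diffusion with generator $\frac12\partial_m(A_1A_2\partial_m)$ has coefficients $O(1-m^2)$, so it stays in $(-1,1)$. It\^o's formula gives $|v|\le K\|\chi_1-\chi_2\|_{L^1}$.

For the last claim, evaluate (\ref{Lr}) at inverse temperature $b$ on its optimal martingale $\hat M_b$. By (\ref{opt}), replacing $\hat\alpha_b$ by $\hat\alpha_\beta$ can only increase the value. Hence
\[
\PP(b)\le\LL_\beta(\hat M_b)+(b-\beta)\,\e\hat M_b(h+B)+\frac{b^2-\beta^2}2\int\hat\alpha_\beta(\hat\Gamma_b-\hat q)\,dr .
\]
Since $\|\hat M_b-\hat M_\beta\|_2\le K|b-\beta|$, this is at most $\PP(\beta)+p(b-\beta)+K(b-\beta)^2$, with $p$ independent of $b$. \qed

\smallskip\noindent
The next lemma is where we use that the spins are bounded.

\begin{lemma}\label{Lrigid}
Let $t>0$, $m_0\in\Reals$, and let $\ell,\lambda,\psi\in L^2[0,t]$ be deterministic. Suppose that, for a bounded random variable $\vartheta$,
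\begin{equation}\label{rigid}
m_0+\int_0^t\ell\,dM=a(t)\Bigl(\int_0^t\lambda\,dW+\int_0^t\psi\,dM+\vartheta\Bigr)\quad\mbox{a.s.}
\end{equation}
Then $m_0=0$ and $\ell=\lambda=0$ a.e.
\end{lemma}

\noindent\textbf{Proof.} Let $u<t$ be a Lebesgue point of $\ell$. Let $\e_k$ be the expectation under the equivalent measure that gives $W$ the drift $k$ on $[u,t]$. Since $X-W$ is bounded, (\ref{tails}) gives $(\e_ka(s)^2)^{1/2}\le Ke^{-2|k|(s-u)}$ for $s\in[u,t]$. Also,
\[
\int_u^tk\,\e_ka(s)\,ds=\e_kM(t)-M(0)\to\pm1-M(0)\quad\mbox{as }k\to\pm\infty .
\]
Thus the $\e_k$-expectation of the left side of (\ref{rigid}), which is $m_0+\int_u^t\ell\,k\,\e_ka$, tends to $m_0+\ell(u)(\pm1-M(0))$. That of the right side is $O(|k|e^{-2|k|(t-u)})$. Using both signs, we get $\ell(u)=m_0=0$.

Now $\int\lambda\,dW+\int\psi\,dM=-\vartheta$. Taking $\e_k$ gives $k\int_u^t\lambda=O(\sqrt{|k|})$, so $\int_u^t\lambda=0$ for a.e.\ $u$. \qed

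\section{The Guerra-Talagrand bound for coupled systems.}

Let $q$ be a possible value of the overlap and let $\zeta\in(0,1/2]$. Define
\[
Z(q)=Z_{\beta_1}Z_{\beta_2}\,(G_{\beta_1}\times G_{\beta_2})(R=q),\qquad F_N(q)=\frac1{N\zeta}\log\e Z(q)^\zeta .
\]
All matrices below are symmetric and $2\times2$, with $P\cdot Q=\tr PQ$. We put
\[
Q=\begin{pmatrix}1&q\\q&1\end{pmatrix},\qquad\Xi(Q')=\sum_{j,k}\beta_j\beta_k\xi(Q'_{jk}),\qquad\Theta(P)=\max_{|Q'_{jk}|\le1}\bigl(P\cdot Q'-\Xi(Q')\bigr).
\]
A \emph{trial} $(P,w)$ consists of a piecewise linear matrix path $P$ and a nondecreasing step function $w:[0,T]\to[\zeta,1]$. We require
\[
P(0)=0,\qquad P'\succeq0,\qquad\tr P(u)=2u,\qquad P_{11}(T)=P_{22}(T)=T .
\]
Set
\[
V(P,w)=\Xi(Q)+\int_0^T(1-w)\,d\bigl(\Theta(P)-P\cdot Q\bigr).
\]
Let $W=(W_1,W_2)$ be the centered Gaussian process with independent increments and covariance $P(u)$, with filtration $(\FF_u)$. For a random vector $\epsilon\in\{-1,1\}^2$, let $m(u)=\e[\epsilon|\FF_u]$ and $\Lambda(u)=\e\,m(u)m(u)^{\mathsf T}$. Let $\mathcal I$ be the expected conditional mutual information of $\epsilon_1$ and $\epsilon_2$ given $\FF_T$. For $\lambda\in\Reals$, define
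\begin{align*}
\BB(w,\lambda,\epsilon)={}&\sum_j\e\bigl[m_j(T)(\beta_jh+W_j(T))+S(m_j(T))\bigr]-\mathcal I+\lambda(\e\epsilon_1\epsilon_2-q)\\
&+\frac12\int_0^Tw\,(\Lambda-Q)\cdot dP+\frac12V(P,w).
\end{align*}
The following is the bound of Guerra and Talagrand \cite{Tal11}, in the fractional moment form of \cite{Tal07}.

\begin{lemma}\label{LGT}
For every trial and every $\lambda$, there is $\epsilon$ such that $F_N(q)\le\BB(w,\lambda,\epsilon)$.
\end{lemma}

\noindent\textbf{Proof.} Let $U$ solve $U_u+\frac12P'\cdot(\nabla^2U+w\nabla U\nabla U^{\mathsf T})=0$ with
\[
U(T,z)=\log\sum_{\epsilon\in\{-1,1\}^2}\exp(\epsilon_1z_1+\epsilon_2z_2+\lambda\epsilon_1\epsilon_2),
\]
and let $z_0=(\beta_1h,\beta_2h)$. We first show that
\begin{equation}\label{GT}
F_N(q)\le U(0,z_0)-\lambda q+\frac12\Bigl(\Xi(Q)-P(T)\cdot Q+\int(1-w)\,d\Theta(P)\Bigr).
\end{equation}
By continuity, assume that the values of $w$ are $w_0<\dots<w_n<w_{n+1}:=1$. Let $P_i$ be the value of $P$ at the end of the $i$th step, and $P_{-1}=0$. Take a Ruelle cascade with parameters $w_0,\dots,w_n$. Attach independent copies of $H_N$ to the vertices of level $0$. To each vertex of level $i$, attach $N$ independent Gaussian fields in $\Reals^2$ with covariance $P_i-P_{i-1}$. On $\{R=q\}$, interpolate between the fields and $\beta_1H_N(\sigma)+\beta_2H_N(\rho)$, with weights $\sqrt{1-\tau}$ and $\sqrt\tau$, keeping the external field fixed.

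At $\tau=1$ the free energy is $(Nw_0)^{-1}\log\e Z(q)^{w_0}\ge F_N(q)$. At $\tau=0$ it is at most $U(0,z_0)-\lambda q$. Under the averaged Gibbs measure, the last common vertex of two replicas has level $i$ with probability $w_{i+1}-w_i$; see \cite{PanBook}. Replicas with no common vertex have independent Hamiltonians. Gaussian integration by parts and the inequality $P_i\cdot Q'-\Xi(Q')\le\Theta(P_i)$ bound the derivative in $\tau$ by
\[
\frac12\Bigl(\Xi(Q)-P_n\cdot Q+\sum_i(w_{i+1}-w_i)\Theta(P_i)\Bigr),
\]
which proves (\ref{GT}).

Now solve $dz=dW+w\,P'\nabla U(u,z)\,du$ starting from $z_0$, and sample $\epsilon$ with the weights in $U(T,z(T))$. Then $m(u)=\nabla U(u,z(u))$. As in Lemma \ref{Lmart}, It\^o's formula shows that the right side of (\ref{GT}) equals $\BB(w,\lambda,\epsilon)$. \qed

\smallskip\noindent
We now choose the trial. Let $\tilde\alpha_j=\max(\alpha_j,2\zeta)$ and $\tilde\chi_j(t)=-\int_t^T\tilde\alpha_j$. Write $\tilde\chi(P)=\diag(\tilde\chi_1(P_{11}),\tilde\chi_2(P_{22}))$.

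\begin{proposition}\label{Pdual}
For every $\eta\in(0,1]$, there are a trial and a matrix $D_0$ such that
\begin{gather}
D(u):=D_0+\int_0^uw\,dP-\tilde\chi(P(u))\succeq0\quad\mbox{for all }u\in[0,T],\label{D}\\
V(P,w)+D_0\cdot Q\le-\sum_j\int_0^T\tilde\alpha_j\theta_j'+\eta.\label{value}
\end{gather}
\end{proposition}

\noindent\textbf{Proof.} Let $\varrho=(1-\zeta)/(n+1)$ and $w_i=\zeta+i\varrho$. Consider the compact convex set of sequences $0\preceq P_0\preceq\dots\preceq P_n$ with $(P_n)_{jj}\le T$. Each sequence defines a trial. We join $P_{i-1}$ to $P_i$ by a segment on which $w=w_i$, starting from $P_{-1}=0$, and finish with a diagonal increment on which $w=1$. At the vertex $P_i$ we have $D=D_0-\Pi_i$, where
\[
\Pi_i=\tilde\chi(P_i)-w_iP_i+\varrho\sum_{l<i}P_l .
\]
It suffices to have $D_0\succeq\Pi_i$ for $0\le i\le n$. Indeed, $D$ is concave on each segment, since $\tilde\chi_j$ is convex. It increases on the final segment. On the first segment it decreases, because $\tilde\alpha_j\ge2\zeta$ and $P_0\preceq2\diag((P_0)_{11},(P_0)_{22})$.

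By semidefinite duality, the infimum of $D_0\cdot Q$ under these constraints is $\max_\nu\sum_i\Pi_i\cdot\nu_i$, taken over $\nu_i\succeq0$ with $\sum_i\nu_i=Q$. With $Q_l=\nu_0+\dots+\nu_l$ and $Q_{-1}=0$,
\begin{equation}\label{lagr}
V+\sum_i\Pi_i\cdot\nu_i=\Xi(Q)+\varrho\sum_{l=0}^n\bigl(\Theta(P_l)-P_l\cdot Q_l\bigr)+\sum_{i=0}^n\bigl(\tilde\chi(P_i)-w_iP_i\bigr)\cdot\nu_i .
\end{equation}
This is convex in $(P_i)$ and affine in $(\nu_i)$. By the minimax theorem, it is enough to find, for each $\nu$, one sequence $(P_i)$ that makes it small.

For $s\in[0,1]$, take $P_i=\nabla\Xi(Q_{i-1}+s\nu_i)$. This sequence is increasing by the Schur product theorem. Average (\ref{lagr}) over $s$. The terms containing $\tilde\chi$ give
\[
\sum_j\int_0^1\tilde\chi_j(\beta_j^2\xi'(r))\,dr=-\sum_j\int_0^T\tilde\alpha_j\theta_j' .
\]
The terms $-w_iP_i\cdot\nu_i$ give
\[
-\sum_iw_i\bigl(\Xi(Q_i)-\Xi(Q_{i-1})\bigr)=-\Xi(Q)+\varrho\sum_l\Xi(Q_l).
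\]
What remains is the average of $\varrho\sum_l(\Theta(P_l)-P_l\cdot Q_l+\Xi(Q_l))$. Put $Q'=Q_{l-1}+s\nu_l$. Since $\xi$ is convex, the $l$th summand equals
\[
\Xi(Q_l)-\Xi(Q')-\nabla\Xi(Q')\cdot(Q_l-Q')\le K\tr\nu_l .
\]
The remainder is thus at most $2K\varrho$, and we take $n$ large. \qed

\smallskip\noindent
Since $V\ge-K$, (\ref{value}) gives $D(0)\cdot Q\le K$. Also $\|D'\|\le K$, so
\begin{equation}\label{Dbound}
(1-|q|)\sup_u\|D(u)\|\le K .
\end{equation}
Given this trial, let $X_j(u),M_j(u),a_j(u)$ be the processes of Section 2 for $b=\beta_j$, driven by $W_j$ and run with the clock $P_{jj}(u)$. Let
\[
C_{jk}(u)=\e M_j(u)M_k(u),\qquad\Upsilon=\int_0^TC_{12}\,dP_{12}+\beta_1\beta_2\xi(q)-qP_{12}(T).
\]
Note that $dC_{jk}=\e[a_ja_k]\,dP_{jk}$. We define the \emph{gain} by
\[
\mathcal G=(1-|q|)\int_0^TD\cdot dC+(C_{12}(T)-q)^2+I(h=0)\min(\Upsilon,0)^2 .
\]
All three terms are nonnegative.

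\begin{proposition}\label{Pgain}
For all $N$, we have $F_N(q)\le\PP(\beta_1)+\PP(\beta_2)+K\zeta^\kappa+\eta-c\,\mathcal G$.
\end{proposition}

\noindent\textbf{Proof.} Fix any $\epsilon$ and put $r^2=\mathcal I+\sum_j\e(m_j(T)-M_j(T))^2$. By (\ref{D}),
\[
\int w\,\Lambda\cdot dP=\int\Lambda\cdot dD+\sum_j\int\tilde\alpha_j(P_{jj})\Lambda_{jj}\,dP_{jj}.
\]
Since $D\succeq0$, $\Lambda(0)\succeq0$ and $\Lambda(T)\preceq\e\epsilon\epsilon^{\mathsf T}$,
\[
\int\Lambda\cdot dD\le D(T)\cdot\e\epsilon\epsilon^{\mathsf T}-\int D\cdot d\Lambda .
\]
Moreover, $D(T)=D_0+\int w\,dP$ and $D(T)\cdot(\e\epsilon\epsilon^{\mathsf T}-Q)=2D_{12}(T)(\e\epsilon_1\epsilon_2-q)$. With $\lambda_0=-D_{12}(T)$, (\ref{value}) therefore gives
\begin{align*}
\BB(w,\lambda_0+\lambda,\epsilon)\le{}&\sum_j\Bigl(\LL_j(m_j)+\frac12\int(\tilde\alpha_j-\alpha_j)(\Lambda_{jj}-\theta_j')\,dP_{jj}\Bigr)\\
&-\mathcal I-\frac12\int D\cdot d\Lambda+\lambda(\e\epsilon_1\epsilon_2-q)+\eta ,
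\end{align*}
where $\tilde\alpha_j,\alpha_j,\theta_j'$ are evaluated at $P_{jj}$. Replacing $\Lambda_{jj}$ by $\Gamma_j$ in the first integral costs at most $K\zeta r$. The resulting integral is at most $K\zeta$, and it vanishes if $h=0$, by the equality case of (\ref{opt}). By Lemma \ref{Lmart},
\begin{equation}\label{basic}
\BB(w,\lambda_0+\lambda,\epsilon)\le\PP(\beta_1)+\PP(\beta_2)+K\zeta^\kappa+\eta-cr^2-\frac12\int D\cdot d\Lambda+\lambda(\e\epsilon_1\epsilon_2-q).
\end{equation}
We use Lemma \ref{LGT} three times, with a small constant $c'>0$.

First take $\lambda=0$. The quantity $\int D\cdot d\Lambda$ is a squared seminorm of the martingale $m$. By (\ref{Dbound}),
\[
\int D\cdot d\Lambda\ge c'(1-|q|)\int D\cdot d\Lambda\ge\frac{c'}2(1-|q|)\int D\cdot dC-Kc'r^2 .
\]
This produces the first term of $\mathcal G$.

Next take $\lambda=-c'(C_{12}(T)-q)$. Pinsker's inequality gives $|\e\epsilon_1\epsilon_2-C_{12}(T)|\le Kr$, and we obtain the second term.

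Finally let $h=0$. Since $\theta_j(T)=T-\beta_j^2\xi(1)$,
\begin{align*}
\BB(1,0,\epsilon)={}&\sum_j\Bigl(\LL_j(m_j)+\frac12\int(1-\alpha_j)(\Lambda_{jj}-\theta_j')\,dP_{jj}\Bigr)-\mathcal I\\
&+\int\Lambda_{12}\,dP_{12}+\beta_1\beta_2\xi(q)-qP_{12}(T).
\end{align*}
By the equality case of (\ref{opt}), this is at most $\PP(\beta_1)+\PP(\beta_2)+\Upsilon+Kr$. The functional $\BB$ is affine in $(w,\lambda)$. Apply Lemma \ref{LGT} to $((1-s)w+s,(1-s)\lambda_0)$ with $s=c'|\min(\Upsilon,0)|\le1/2$, and use (\ref{basic}). This gives the third term. Averaging the bounds obtained finishes the proof. \qed

\section{Proof of the main results.}

From now on $\{\beta_1,\beta_2\}=\{\beta,\beta'\}$, and constants may also depend on $\beta$ and $\eps$. All three theorems rest on the following estimate.

\begin{proposition}\label{Pmain}
There are $c>0$ and $N_0$ such that, for $\beta'\in J\setminus\{\beta\}$, $N\ge N_0$, $|q-q_0|\ge\eps$ and $\zeta=c\delta^{2/\kappa}$,
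\[
F_N(q)\le\PP(\beta)+\PP(\beta')-c\delta^2 .
\]
\end{proposition}

\noindent\textbf{Proof.} Note that $F_N(q)$ is nondecreasing in $\zeta$, so $c$ may always be decreased. If $h=0$, negative $q$ are handled by symmetry.

Suppose $h\ne0$ and $q\le q_0-\eps$. Talagrand's positivity theorem (\cite[Section 14.10]{Tal11}, see also \cite{Chen17}) states that $\e G_\beta^{\otimes2}(R\le q_0-\eps)\le Ke^{-N/K}$. By Jensen's inequality, $N^{-1}\e\log Z(q)\le2\PP(\beta)-1/(2K)$ when $\beta'=\beta$ and $N$ is large. The left side is Lipschitz in $\beta'$, uniformly in $N$ and $q$. Gaussian concentration gives $F_N(q)\le N^{-1}\e\log Z(q)+K\zeta$. This proves the claim in this range, for small $\delta_0$.

It remains to consider $q\ge q_0+\eps$. Suppose that the claim fails for $c=1/n$, for every $n$, and with $\delta_0=1/n$ if $h\ne0$. Proposition \ref{Pgain} with $\eta=\delta^2/n$ then gives a sequence of temperatures, overlaps and trials such that
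\begin{equation}\label{small}
\mathcal G=o(\delta^2),\qquad\zeta=o(\delta).
\end{equation}
We omit the index $n$ and pass to subsequences freely.

\smallskip\noindent
\emph{Step 1. The limiting trial.} Since $C_{12}(T)\le1-c$, (\ref{small}) keeps $q$ away from $1$. By (\ref{Dbound}), $D$ is bounded. We may assume that $\beta_j$ and $q$ converge, that $P$ and $D$ converge uniformly, and that $w$ converges a.e. The functions $\alpha_j$ converge a.e.\ by (\ref{stab2}). Then $\e[a_ja_k]$ converges boundedly and $P'$ converges weakly. In this step and the next, all symbols denote the limits. They satisfy
\begin{gather}
D\succeq0,\qquad D'=wP'-\diag\bigl(\alpha_j(P_{jj})P'_{jj}\bigr),\qquad C_{12}(T)=q,\label{lim1}\\
\e\bigl[D\cdot\bigl(\diag(a_1,a_2)P'\diag(a_1,a_2)\bigr)\bigr]=0\quad\mbox{for a.e. }u,\label{lim2}
\end{gather}
and $\Upsilon\ge0$ if $h=0$. Let $t_0=\beta^2\xi'(q_0)$. Either $h=0$ and $t_0=0$, or $\beta_1=\beta_2=\beta$. In both cases $\alpha_j>0$ on $(t_0,T]$ and $\Gamma_j(t_0)=q_0$.

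Consider a typical $u$ with $P'_{12}(u)\ne0$, so that $P'_{11},P'_{22}>0$. If $D(u)=0$, then $D'(u)=0$. By (\ref{lim1}), $w(u)=0$ and $\alpha_j(P_{jj}(u))=0$, so $P_{11}(u),P_{22}(u)\le t_0$.

If $D(u)\ne0$, choose a nonzero vector $z$ with $D(u)\succeq zz^{\mathsf T}$. By (\ref{lim2}), $P'_{11}z_1a_1+P'_{12}z_2a_2=0$ a.s., so $a_2(u)/a_1(u)$ is deterministic. By (\ref{tails}), $|X_1(u)|-|X_2(u)|$ is bounded, and hence so is $|W_1(u)|-|W_2(u)|$. For a centered Gaussian pair this forces $W_1(u)=\pm W_2(u)$. The same relation then holds on all of $[0,u]$.

Let $t_*$ be the essential supremum of the times of this second kind, with $t_*=0$ if there are none. If $t_*\le t_0$, then $P_{12}$ is constant once $\max_jP_{jj}$ exceeds $t_0$. The Cauchy-Schwarz inequality gives $q=C_{12}(T)\le q_0$, which is false. Thus $t_*>t_0$, and $P_{12}$ is constant after $t_*$. The minus sign would give $q\le M_1(0)M_2(0)\le q_0$. We conclude that
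\begin{equation}\label{coupled}
W_1=W_2\ \mbox{ and }\ P_{jk}(u)=u\ \mbox{ on }[0,t_*],\qquad q=C_{12}(t_*).
\end{equation}

\smallskip\noindent
\emph{Step 2. The limiting temperatures coincide.} Only $h=0$ needs a proof. In that case $a_2(u)/a_1(u)=1+\ell(u)$ is deterministic and bounded for a.e.\ $u<t_*$, so $M_2-M_1=\int\ell\,dM_1$ on $[0,t_*]$. Since $X_2-X_1$ is bounded there, (\ref{tails}) gives $|M_2-M_1|\le Ka_1$. Lemma \ref{Lrigid} shows that $\ell=0$. Hence $C_{12}=\Gamma_2$ on $[0,t_*]$ and $\Gamma_2(t_*)=q$.

The strictly convex function $t\mapsto\int_0^t\Gamma_2-qt$ is therefore minimal at $t_*$. At $t_q=\beta_2^2\xi'(q)$ it equals $-\beta_2^2\xi(q)-\OO_2(t_q)$. Thus
\[
0\le\Upsilon\le(\beta_1\beta_2-\beta_2^2)\xi(q)-\OO_2(t_q).
\]
It follows that $\beta_1=\beta_2=\beta$ and, for the system at $\beta$,
\begin{equation}\label{contact}
t_*=\beta^2\xi'(q)<L,\qquad\OO(t_*)=0\qquad(\mbox{when }h=0).
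\end{equation}

For every $h$, we now know that $\delta\to0$ and that $a_1=a_2$ on $[0,t_*]$ in the limit. By (\ref{lim2}), $D=g\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on this interval. By (\ref{lim1}), $g'=-w=w-\alpha$. So
\[
g(u)\ge\frac12\int_u^{t_*}\alpha>0\qquad\mbox{for }u<t_* .
\]

\smallskip\noindent
\emph{Step 3. Linearization.} We return to the sequence. Fix $t\in(0,t_*)$. If $h\ne0$, take $t$ so small that $\alpha_1=\alpha_2=0$ on $[0,2t]$. In both cases $P_{11}(t)<L_1$ for large $n$. We work on $[0,t]$, let constants depend on $t$, and write
\[
\bar M=M_2-M_1,\qquad\bar W=W_2-W_1,\qquad\bar P=P_{22}-P_{11}.
\]
Let $d=D_{11}+D_{22}-2D_{12}$ and $e=D_{11}-D_{22}$. Then $d\to4g$ and $e\to0$ uniformly. We have $D\succeq zz^{\mathsf T}/d$ for $z=D(1,-1)^{\mathsf T}=\frac12(d+e,\,e-d)^{\mathsf T}$. With $\ell_n=2e/(d-e)$, (\ref{small}) gives
\begin{equation}\label{barM}
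\bar M(u)=\bar M(0)+\int_0^u\ell_n\,dM_1+o(\delta),
\end{equation}
where the error is a martingale, measured in $L^2$. Put $\omega=\delta+\|\ell_n\|_{L^2[0,t]}$. Then $\omega\to0$, and $\|\bar M(t)\|_2\le K\omega$ by (\ref{stab1}).

Let $v(u)=\e\bar W(u)^2$. Since $\bar P=\e\bar W(W_1+W_2)$, we have $|\bar P|\le K\sqrt v$. From $d\bar M=a_2\,d\bar W+(a_2-a_1)\,dW_1$ and $\e a_2^2\ge c$, we get
\[
v(u)\le K\omega^2+K\int_0^u\e(a_2-a_1)^2\,dP_{11}.
\]
Here $|a_2-a_1|\le|A_2-A_1|(P_{11},M_1)+K|\bar M|+K|\bar P|$. By (\ref{stab1}) and Gronwall's inequality,
\[
v(t)\le K\omega^2,\qquad\sup|\bar P|\le K\omega .
\]

Now subtract the last identities in (\ref{yeq}) for the two systems:
\begin{align*}
y_2(P_{22},M_2)-y_1(P_{11},M_1)={}&O(\delta)+\bar W(t)-\int_0^t\bigl(\chi_2(P_{22})-\chi_1(P_{11})\bigr)dM_1\\
&-\int_0^t\chi_2(P_{22})\,d\bar M .
\end{align*}
Since $P_{jj}(u)=u\pm\bar P(u)/2$, the first integrand is $O(\omega)$ in $L^2(du)$ by (\ref{stab2}). On the left side, $|y_2(P_{22},\cdot)-y_1(P_{11},\cdot)|\le K\omega$ everywhere, by (\ref{yeq}) and (\ref{stab2}). Also, $M_1(t)$ is tight in $(-1,1)$, so
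\[
y_1(P_{11},M_2)-y_1(P_{11},M_1)=\bigl(1/a_1-\chi_1(P_{11})\bigr)\bar M+o(\omega)
\]
in probability. Using (\ref{barM}), we arrive at
\begin{equation}\label{prelim}
\bar M(0)+\int_0^t\ell_n\,dM_1=a_1(t)\Bigl(\bar W(t)+\int_0^t\psi_n\,dM_1+\vartheta_n\Bigr)+o(\omega)
\end{equation}
in probability. Here $\psi_n$ is deterministic, $\|\psi_n\|_{L^2}\le K\omega$, and $|\vartheta_n|\le K\omega$.

Realize all the processes on one space by $d(W_1,W_2)^{\mathsf T}=\sqrt{P'}\,d\mathbf B$, with $\mathbf B$ a planar Brownian motion. Since $v(t)\to0$, all entries of $P'$ converge to $1$ in measure. Thus $W_j$ converges to $W=(\mathbf B_1+\mathbf B_2)/\sqrt2$. Likewise $M_j,a_j$ converge in probability to the processes $M,a$ at inverse temperature $\beta$ driven by $W$.

Divide (\ref{prelim}) by $\omega$. All the terms, and hence also the error, are bounded in $L^2$, so we can take weak limits. Let $\ell$ be the weak limit of $\ell_n/\omega$. The weak limit of $\bar W(u)/\omega$ has the form $\int_0^u\lambda\,dW$ plus a centered Gaussian variable independent of $W$, with $\lambda\in L^2$ deterministic. After conditioning on $W$, the limit of (\ref{prelim}) is an identity of the form (\ref{rigid}). By Lemma \ref{Lrigid}, $\bar M(0)=o(\omega)$ and $\ell=\lambda=0$. Consequently, for every $u\le t$,
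\begin{equation}\label{weak}
\frac{\bar M(u)}\omega\to0\ \mbox{ weakly in }L^2,\qquad\frac{\bar P(u)}\omega\to2\int_0^u\lambda=0 .
\end{equation}
The second convergence is uniform, because $|\bar P'|\le K\sqrt{v'}$ is $O(\omega)$ in $L^2$.

Finally, we check that $\omega=O(\delta)$. By (\ref{D}),
\[
e(u)=\mbox{const}-\int_0^uw\,d\bar P+\tilde\chi_2(P_{22})-\tilde\chi_1(P_{11}).
\]
The integral is $o(\omega)$, by integration by parts and the monotonicity of $w$. The last difference is $O(\delta)+o(\omega)$ in $L^2$, by (\ref{stab2}) and $\zeta=o(\delta)$. If $\delta=o(\omega)$ along a subsequence, then $e$ is within $o(\omega)$ of a constant in $L^2$. As $\ell_n/\omega\to0$ weakly, this constant is $o(\omega)$. Then $\|\ell_n\|_{L^2}=o(\omega)$, which contradicts the definition of $\omega$. So (\ref{weak}) holds with $\delta$ in place of $\omega$.

\smallskip\noindent
\emph{Step 4. The contradiction.} Let $h\ne0$. At time $t$ we have $X_j=\beta_jh+W_j$, so Taylor's formula gives, in $L^1$,
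\[
\bar M(t)=a(t)\bigl(\delta h+\bar W(t)\bigr)+(\partial_x\Phi_2-\partial_x\Phi_1)(P_{11}(t),X_1(t))+o(\delta).
\]
Let $\phi\geq0$ be a nonzero even continuous function with compact support, and let $p_n$ be the Gaussian density of $X_1(t)$. Multiply by $\delta^{-1}(\phi/p_n)(X_1(t))$ and take expectations. The middle term contributes nothing, since it is an odd function of $X_1(t)$. The terms $\bar M(t)$ and $\bar W(t)$ contribute nothing in the limit, by (\ref{weak}) and $\lambda=0$. We get $h\int\Phi_{xx}(t,x)\phi(x)\,dx=0$, which is impossible.

Let $h=0$. By (\ref{weak}),
\[
\Gamma_2(P_{22}(u))-\Gamma_1(P_{11}(u))=\e\bar M(u)(M_1(u)+M_2(u))=o(\delta),
\]
and $P_{jj}(u)=u+o(\delta)$. Since $t<t_*$ was arbitrary, $\Gamma_2(u)-\Gamma_1(u)=o(\delta)$ for every $u<t_*$. By (\ref{stab1}) and dominated convergence, whenever $s_n\to s\in(0,t_*]$,
\[
\OO_1(s_n)\ge\OO_1(s_n)-\OO_2(s_n)=\theta_1(s_n)-\theta_2(s_n)+o(\delta)=2\beta\xi(\theta'(s))\delta+o(\delta).
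\]
Thus $\OO_1(s_n)>0$ for large $n$. If $\beta_1=\beta$, the choice $s_n=t_*$ contradicts (\ref{contact}). Otherwise $\beta'<\beta$, and by the definition of $J$ the limiting measure $d\alpha$ has a support point $s\in(0,t_*)$. By weak convergence, there are $s_n\in\supp d\alpha_1$ converging to $s$. At these points $\OO_1(s_n)=0$, again a contradiction. \qed

\smallskip\noindent
\textbf{Proof of Theorems \ref{Th1} and \ref{Th2}.} Let $\widehat Z$ be the sum of $Z(q)$ over $|q-q_0|\ge\eps$. There are at most $N+1$ terms, so Proposition \ref{Pmain} gives
\begin{equation}\label{sum}
\e\widehat Z^\zeta\le(N+1)\exp N\zeta\bigl(\PP(\beta)+\PP(\beta')-c\delta^2\bigr),\qquad\zeta=c\delta^{2/\kappa}.
\end{equation}
Now (\ref{upper}) follows from Jensen's inequality.

For (\ref{lower}) we may assume that $\delta\le\beta/2$, since the quantity in question is bounded. Let $f_N(\beta')=N^{-1}\e\log\widehat Z$, which is convex in $\beta'$. By \cite[Theorem 1.2]{AL1}, the law of $R$ (of $|R|$ if $h=0$) under $\e G_\beta^{\otimes2}$ converges to $\mu_\beta$. So $\e G_\beta^{\otimes2}(|R-q_0|\ge\eps)$ is bounded away from zero for large $N$, and Gaussian concentration gives $f_N(\beta)\to2\PP(\beta)$. By convexity,
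\[
f_N(\beta')\ge2f_N(\beta)-f_N(2\beta-\beta')\ge3\PP(\beta)-\PP(2\beta-\beta')-o(1).
\]
The last claim of Lemma \ref{Lstab} yields (\ref{lower}).

To prove Theorem \ref{Th2}, let $r_N=(\log N/N)^{\kappa/(\kappa+1)}$. We may assume that $N$ and $\delta^2/r_N$ are large, since otherwise the bound is trivial. Put $Y=\log(Z_\beta Z_{\beta'})-N(\PP(\beta)+\PP(\beta'))$. Apply Proposition \ref{Pgain} to all $q$, with $\zeta=r_N^{1/\kappa}$, dropping the gain and letting $\eta\to0$. This gives
\[
\e Y_+\le\zeta^{-1}\log(1+\e e^{\zeta Y})\le KNr_N .
\]
Since $\e Y=-N(\Delta_N(\beta)+\Delta_N(\beta'))$, Markov's inequality gives
\[
\mathbb P\bigl(Y\le-cN\delta^2/4\bigr)\le K\delta^{-2}\bigl(\Delta_N(\beta)+\Delta_N(\beta')+r_N\bigr).
\]
By (\ref{sum}), the event $\log\widehat Z\ge N(\PP(\beta)+\PP(\beta')-c\delta^2/2)$ has probability at most
\[
(N+1)\exp(-c^2N\delta^{2+2/\kappa}/2)\le1/N .
\]
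Outside these two events, $\la I(|R-q_0|\ge\eps)\ra\le e^{-cN\delta^2/4}\le K/(N\delta^2)$. \qed

\smallskip\noindent
For Theorem \ref{Th3}(i) we need a rate in the Parisi formula. A crude one suffices, and we include its proof. It combines an adaptive interpolation in the spirit of \cite{Mou1} with spin flip symmetry and the Brascamp-Lieb inequality, as used in \cite{AL2} and \cite{BM26}.

\begin{lemma}\label{Lrate}
If $h=0$, then $\Delta_N(b)\le KN^{-1/6}$ for all $b\in J'$.
\end{lemma}

\noindent\textbf{Proof.} Fix $k\ge2$, and let $\avg$ denote the average over $0\le i\le k$. Given $0=t_{-1}\le t_0\le\dots\le t_k$, let $w=i/(k+1)$ on $[t_{i-1},t_i)$. For $\tau\in[0,1]$, let $U$ solve $U_t+\frac12(\tr\nabla^2U+w|\nabla U|^2)=0$ on $\Reals^N$, with
\[
U(t_k,z)=\log\sum_\sigma\exp\bigl(\sqrt\tau\,bH_N(\sigma)+(z,\sigma)\bigr).
\]
Run $dz=dW+w\nabla U\,dt$ from $0$, and sample $\sigma$ with the terminal weights. Include $H_N$ in the filtration $(\FF_t)$. Then $m_t=\nabla U(t,z_t)=\e[\sigma|\FF_t]$. Let $R_i$ be the overlap of two copies of $\sigma$ that are conditionally independent given $\FF_{t_i}$. The numbers $r_i=\e R_i=\e|m_{t_i}|^2/N$ are nondecreasing. For
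\[
F=N^{-1}\e U(0,0)-t_k/2+(1-\tau)b^2\xi(1)/2,
\]
the usual Gaussian integration by parts \cite{Guerra03} gives
\[
\partial_{t_i}F=-\frac{r_i}{2(k+1)},\qquad\partial_\tau F=-\frac{b^2}2\avg\e\xi(R_i).
\]
Take $t_i=(1-\tau)s_i+(i+1)k^{-2}$. Let $\varphi(\tau)$ be the minimum of $F+\frac{1-\tau}2\avg\theta(s_i)$ over $0\le s_0\le\dots\le s_k\le L$. Then $\varphi(0)\ge\PP(b)-K/k$ by the Parisi formula, and $\varphi(1)\le N^{-1}\e\log Z_b$. For $\tau<1$, test the optimality of a minimizer against the admissible sequence $(b^2\xi'(r_i))_i$. Since $\theta'$ is strictly increasing on $[0,L]$, this gives $s_i=b^2\xi'(r_i)$. The function $\varphi$ is Lipschitz, and so for a.e.\ $\tau$,
\begin{equation}\label{phi}
\varphi'(\tau)=-\frac{b^2}2\avg\bigl(\e\xi(R_i)-\xi(r_i)\bigr)\ge-K\avg\Var R_i .
\end{equation}

Given $\sigma$, the density of $H_N$ and the increments $z_{t_i}-z_{t_{i-1}}$ with respect to their Gaussian law is proportional to
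\[
\exp\bigl(\sqrt\tau\,bH_N(\sigma)+(z_{t_k},\sigma)-\avg U(t_i,z_{t_i})\bigr).
\]
This is log-concave. Let $V_i=(\sigma,z_{t_i}-z_{t_{i-1}})/(t_i-t_{i-1})$. The Brascamp-Lieb inequality \cite{BL76} gives $\Var(V_i|\sigma)\le Nk^2$. By spin flip symmetry, $\e[V_i|\sigma]$ does not depend on $\sigma$, so $\Var V_i\le Nk^2$.

Write $\mathsf H_t=\nabla^2U(t,z_t)$ and $\mathsf C_t=\mathrm{Cov}(\sigma|\FF_t)$. It\^o's formula gives $dm=\mathsf H\,dW$ and
\[
\mathsf H_t=\e\Bigl[\mathsf C_{t_k}+\int_t^{t_k}w\,\mathsf H^2\,\Big|\,\FF_t\Bigr],\qquad\mathsf C_t=\e\Bigl[\mathsf C_{t_k}+\int_t^{t_k}\mathsf H^2\,\Big|\,\FF_t\Bigr].
\]
In particular, $\mathsf H_t\succeq w(t)\mathsf C_t$. The drift of $(m_t,z_t-z_{t_{i-1}})$ is $w|m_t|^2+\tr\mathsf H_t$, and taking traces above we find
\[
\e[V_i|\FF_{t_{i-1}}]=N-\frac1{k+1}\sum_{l\ge i}\e\bigl[|m_{t_l}|^2\big|\FF_{t_{i-1}}\bigr].
\]
For $1\le i<k$, it follows that $\e[|m_{t_i}|^2|\FF_{t_{i-1}}]=(k+1)\e[V_{i+1}-V_i|\FF_{t_{i-1}}]$. Hence
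\[
\Var(|m_{t_i}|^2/N)\le Kk^4/N+4(r_i-r_{i-1}).
\]
Since $\int\e\tr\mathsf H_t^2\,dt\le N$, some $t\in[t_i,t_{i+1})$ satisfies $\e\tr\mathsf H_t^2\le Nk^2$. For this $t$, $\e\|\mathsf C_t\|\le Kk^2\sqrt N$. Replacing the two configurations in $R_i$ by their conditional means at time $t$ makes a mean square error of at most $K\e\|\mathsf C_t\|/N$. Replacing these means by $m_{t_i}$ makes a mean square error of at most $K(r_{i+1}-r_i)$. Therefore
\[
\avg\Var R_i\le K\bigl(k^{-1}+k^4N^{-1}+k^2N^{-1/2}\bigr).
\]
Choose $k$ of order $N^{1/6}$ and integrate (\ref{phi}). \qed

\smallskip\noindent
\textbf{Proof of Theorem \ref{Th3}.} Part (i) follows from Theorem \ref{Th2} and Lemma \ref{Lrate}, since $\eps$ is arbitrary.

For the SK model without field, Aronow and Lopatto \cite{AL2} proved that $\sup_NN^{2/3}\Delta_N(b)<\infty$ for each $b>1$. Each $\Delta_N$ is continuous, so the sets
\[
\bigl\{b>1:\ \sup_NN^{2/3}\Delta_N(b)\le k\bigr\},\qquad k\ge1,
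\]
are closed in $(1,\infty)$ and cover it. By Baire's theorem, the union of their interiors is a dense open subset. For $\beta$ in this subset, $\Delta_N(\beta)+\Delta_N(\beta_N)=O(N^{-2/3})$. By \cite{Lop}, $0$ is not isolated in $\supp\mu_\beta$, so $J$ may be taken to be a neighborhood of $\beta$. Part (ii) now follows from Theorem \ref{Th2} with $\kappa=2$. \qed

\end{document}
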